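# Latent Class Analysis with Nonparametric Degree Effects: The Minimax Threshold for Exact Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subjects in the same latent class often differ quantitatively. The degree-heterogeneous latent class model describes this variation by a multiplicative factor, so that each class is a ray. We instead let a $D$-dimensional latent degree act through unknown class-specific functions, so that each class is an unknown surface. Suppose that $N$ subjects answer $J$ binary items with success probabilities at most $\rho$. We assume a bounded number of classes, bi-Lipschitz surfaces of Hölder smoothness $\beta\ge1$, degrees spread evenly down to a mesh $\gamma$, $J$ at most polynomial in $N$, and $\rho^2NJ\ge(\log N)^{3+D/2}$. We prove that the squared separation needed for exact clustering has order
$$\rho\log N+J\rho^2\gamma^2+J\rho^2\Big(\frac{\log N}{\rho^2NJ}\Big)^{\frac{2\beta}{4\beta+D}},$$
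provided this is at most $J\rho^2$, the largest possible value. The upper bound is attained by *ZoomClustering*, a polynomial-time algorithm that needs only upper bounds on the smoothness and the number of classes. It requires no rank or condition number assumption. The lower bound holds even when the degrees are observed and, for $D=1$, all item response curves are monotone.

## 1 Introduction

High-dimensional discrete data often contain both discrete types and continuous variation within each type. Cells of one type differ in sequencing depth and maturity. Students who use the same solution strategy differ in ability. A method for recovering the types must tell these two sources of variation apart.

Lyu, Chen and Gu (2024) introduced the degree-heterogeneous latent class model (DhLCM) for this purpose. In their model, a subject $i$ in class $k$ responds positively to item $j$ with probability $\omega_i\theta_{j,k}$. Consider a bounded number $K$ of balanced classes, $J\gtrsim N$, and well-conditioned, incoherent item parameters of size at most $\rho$. They showed that a spectral method clusters exactly once the squared separation is at least of order $\rho\sqrt{J/N}\log J$. Up to logarithms, multiplicative heterogeneity therefore costs nothing.

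Multiplicativity, however, requires every item to respond in exact proportion to the degree. This fails for the logistic curves of the mixed Rasch model (Rost, 1990). It also fails when multiplicative Poisson counts are recorded as present or absent, since the probability becomes $1-\exp(-\omega_i\theta_{j,k})$. The rays then bend into curves, and the mean matrix need not have rank $K$. How much separation does clustering require when the form of the within-class variation is unknown?

We answer this question up to constant factors for the model
$$\mathbb P(R_{i,j}=1)=f_{s_i,j}(\omega_i),\qquad \omega_i\in[0,1]^D,$$
where the labels $s_i$, the degrees $\omega_i$ and the functions $f_{k,j}$ are all unknown. We assume that each class is a bi-Lipschitz, $\beta$-smooth surface over which its subjects are evenly spread. We also assume that $J$ is at most polynomial in $N$ and that $\rho^2NJ$ exceeds a power of $\log N$. The threshold then contains the new term
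$$J\rho^2\,\{\log N/(\rho^2NJ)\}^{2\beta/(4\beta+D)}.$$
Its exponent is that of nonparametric signal detection (Ingster and Suslina, 2003), with effective sample size $\rho\sqrt{NJ/\log N}$. The resulting cost can be polynomial. For dense data with $J=N$ and uniformly distributed scalar degrees, rays need squared separation of order $\log N$, whereas Lipschitz curves need $N^{1/5}(\log N)^{2/5}$.

The main difficulty is that the direction separating two classes may change with the degree. Each such direction is shared by few subjects, and its eigenvalue can lie far below the noise level of the full Gram matrix. It becomes visible within a group of nearby subjects. Yet individual inner products can be too noisy to reveal which subjects are nearby. We resolve this circularity by showing that a spectral analysis inside neighborhoods of radius $r$ produces neighborhoods of radius $r/2$. The iteration continues down to the information-theoretic resolution and loses only a constant factor in total.

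**Organization.** Section 2 introduces the model and discusses earlier work. Section 3 gives the algorithm, its exact clustering guarantee and the matching lower bound. Section 4 concerns estimation of the latent geometry, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Latent Class Model with Nonparametric Degree Effects

We begin with notation. Write $[n]=\{1,\dots,n\}$ and $L=\log N$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $|\cdot|$ denotes the supremum norm on $\mathbb R^D$. The $k$-th largest singular value of $\mathbf M$ is $\sigma_k(\mathbf M)$, taken to be zero beyond its rank. The operator $\mathcal H$ sets the diagonal of a square matrix to zero. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the constant $C_0\ge2$ of Section 3.2. Throughout, $N$ exceeds such a constant.

We observe $\mathbf R\in\{0,1\}^{N\times J}$ with independent entries. Its $i$-th row $R_i$ has mean
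$$\mu_i=f_{s_i}(\omega_i),\qquad f_k:[0,1]^D\to[0,\rho]^J,\qquad 0<\rho\le1. \tag{1}$$
The labels $s_i\in[K]$ and the degrees $\omega_i$ are fixed unknown parameters, and all $K\ge2$ classes are nonempty. Define the separation and the normalized latent distance by
$$\Delta=\min_{s_i\ne s_l}\|\mu_i-\mu_l\|,\qquad d(i,l)=\frac{\|\mu_i-\mu_l\|}{\rho\sqrt J}\le1,$$
and let $\mathcal B(i,r)=\{l:d(i,l)\le r\}$. Our upper bounds also cover independent $[0,1]$-valued responses, such as rescaled genotypes, since one can replace each response by a Bernoulli draw with that mean.

The closest guarantees for latent classes assume that each class is a point (Lyu and Gu, 2025) or a ray (Lyu et al., 2024; Qing, 2026). They exploit the low rank of the mean matrix, for instance through HeteroPCA (Zhang et al., 2022). Model (1) allows full rank.

Model (1) is also related to manifold clustering (Arias-Castro, 2011; Arias-Castro et al., 2017). Those works place the observations close to the surfaces. Here a noise vector typically has squared length of order $J\rho$, which is at least the largest possible $\Delta^2$. High-dimensional noise can be handled through concentration of individual inner products (Landa et al., 2021). These fluctuate on the scale $\rho\sqrt J$, and our threshold can be polynomially smaller.

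Several ingredients of our method have precedents. Multiscale local PCA appears in Little et al. (2017), and iteratively shrinking neighborhoods in Puchkin and Spokoiny (2022). Fefferman et al. (2020) denoise distances by local averaging. Imputing a Gram diagonal from two near neighbors follows Bunea et al. (2020). Lemma S.1 adapts the barycentric spanner construction of Awerbuch and Kleinberg (2008).

## 3 ZoomClustering Algorithm and Its Analysis

We measure accuracy by $h(\hat s,s)=\min_\pi N^{-1}\sum_i\mathbb I(s_i\ne\pi(\hat s_i))$, where $\pi$ ranges over permutations of the labels.

### 3.1 ZoomClustering Algorithm

For $x=\mu_i-\mu_{i'}$ and any vector $y$,
$$2\langle y,x\rangle-\|y\|^2=\|x\|^2-\|x-y\|^2.$$
If $y$ is a weighted average over $m$ other subjects, the left side can be estimated with noise of order $\rho\sqrt{J/m}$ in place of $\rho\sqrt J$. Maximizing over the weights then estimates $\|x\|^2$. Maximizing over all weights would overfit, so we use local PCA to reduce the search to bounded dimension. We represent the leading eigenspace by sign vectors, which keeps the weights bounded even for very sparse data.

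The algorithm takes $\rho$, $D$, and the quantities $\gamma$ and $C_0$ of Section 3.2 as inputs. It uses sufficiently large constants $B,q,C_1,C_2$, chosen in that order. Set
$$\varepsilon=\sqrt{\frac{L}{\rho^2NJ}},\qquad \psi(r)=\varepsilon r^{-D/2}+\frac{L}{J\rho}+\gamma^2,\qquad r_t=2^{-t}.$$
Let $T$ be the largest integer $t\ge0$ with $r_t^2\ge C_1\psi(r_t)$.

**Algorithm 1 (ZoomClustering).**

1. *Split.* Independently assign each item to fold $t\in\{0,\dots,T\}$ with probability $p_t=2^{t-T-1}$, and discard it otherwise.
2. *Zoom.* Set $\mathcal N_0(i)=[N]$. For $t=0,\dots,T-1$, use Algorithm 2 to form
$$\mathcal N_{t+1}(i)=\{i\}\cup\{i'\in\mathcal N_t(i)\setminus\{i\}:Q_{t,t}(i,i')\le2r_t^2\}.$$
3. *Measure.* For every pair of distinct subjects, set
$$\hat d^{\,2}(i,i')=\max_{0\le t\le T}\{Q_{t,T}(i,i')-C_2\psi(r_t)\}_+ .$$
4. *Link.* Join $i$ and $i'$ when $\hat d(i,i')\le2C_0^2\gamma$. Return the connected components as $\hat s$.

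**Algorithm 2 (the local distance $Q_{t,u}(i,i')$).**

1. Let $S=(\mathcal N_t(i)\cup\mathcal N_t(i'))\setminus\{i,i'\}$ and let $m$ be its size. Write $G_{l,l'}$ for the inner product of $R_l$ and $R_{l'}$ over fold $u$.
2. For each $l\in S$, let the *anchors* $l',l''$ be the two smallest elements of $\mathcal N_u(l)\setminus\{l,i,i'\}$. Form the $S\times S$ matrix $\hat{\mathbf G}$ with the same off-diagonal entries as $G$ and with diagonal
$$\hat G_{l,l}=G_{l,l'}+G_{l,l''}-G_{l',l''}.$$
3. Let $\mathbf U$ contain eigenvectors for the $\min(q,m)$ largest eigenvalues of $\hat{\mathbf G}$. Apply Lemma S.1 to $\mathbf U$, and let $\mathcal A$ be $2B/m$ times the convex hull of the resulting sign vectors.
4. Return $Q/(p_uJ\rho^2)$, where
$$Q=\max_{a\in\mathcal A}\Big\{2\sum_{l\in S}a_l(G_{l,i}-G_{l,i'})-a^\top\hat{\mathbf G}a\Big\}. \tag{2}$$

If $T$ does not exist, a window $S$ is empty, or anchors are unavailable, we set $\hat d\equiv0$.

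Problem (2) is a quadratic program over a simplex of bounded dimension. Counting an eigendecomposition as $O(N^3)$ operations, the total cost is $O(N^2J+N^5\log N)$.

### 3.2 Technical Assumptions and Key Quantities

**Assumption 1 (Smooth degree effects).** For all $k$, $\omega$ and $\omega'$,
$$C_0^{-1}|\omega-\omega'|\le\frac{\|f_k(\omega)-f_k(\omega')\|}{\rho\sqrt J}\le C_0|\omega-\omega'|.$$
Moreover, there are $\beta\ge1$ and $A\ge0$ with the following property. For each $k$ and $\omega$, some polynomial map $P_{k,\omega}$ of degree at most $\beta$ satisfies
$$\|f_k(\omega')-P_{k,\omega}(\omega')\|\le A\rho\sqrt J\,|\omega'-\omega|^\beta\quad\text{for all }\omega'.$$

**Assumption 2 (Evenly spread degrees).** There is $\gamma\in[N^{-1/D},1]$ such that, for all $i$ and $r\in[\gamma,1]$,
$$C_0^{-1}Nr^D\le\#\{l:s_l=s_i,\ |\omega_l-\omega_i|\le r\}\le C_0Nr^D.$$
Any two members of a class are joined by a chain within that class whose consecutive degrees differ by at most $C_0\gamma$.

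**Assumption 3 (Dimensions and sparsity).** We have $K,D,\beta,A\le C_0$, $J\le N^{C_0}$ and $\rho^2NJ\ge L^{3+D/2}$.

Assumption 1 constrains only averages over items. For $D=1$, it holds if the curves $f_{k,j}/\rho$ have bounded $\beta$-Hölder norms and slopes between two positive constants.

Assumption 2 covers random degrees. Suppose that the classes are balanced and the degrees are independent, with densities bounded above and below on $[0,1]^D$. Chernoff's bound on a grid of cubes then gives Assumption 2 with high probability, with $\gamma\asymp(L/N)^{1/D}$.

The key quantity is
$$\Psi_\ell=\rho\ell+\rho\sqrt{\frac{J\ell}{N}}+J\rho^2\gamma^2+J\rho^2A^{\frac{2D}{4\beta+D}}\Big(\frac{\ell}{\rho^2NJ}\Big)^{\frac{2\beta}{4\beta+D}},\qquad \Psi=\Psi_{\log N}. \tag{3}$$
The first two terms have the form known for Gaussian mixtures with point centers (Ndaoud, 2022). The third requires gaps between classes to exceed gaps within a class. The fourth is the cost of the unknown degree effects. For $A\asymp1$ it dominates the second, which gives the rate in the abstract.

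### 3.3 Exact Clustering

**Theorem 1.** *Suppose Assumptions 1–3 hold. There is a constant $C_{\sf exact}$, depending only on $C_0$, such that if $\Delta^2\ge C_{\sf exact}\Psi$, then Algorithm 1 satisfies*
$$\mathbb P\big(h(\hat s,s)=0\big)\ge1-N^{-10}.$$

The algorithm is not given $K$, $\beta$, $A$ or $\Delta$. In particular, it recovers the number of classes, and adaptation to the smoothness costs only a constant.

For the converse, fix $N,J,K,D,\rho,\gamma,\beta,A$. Let $\mathcal P(\delta)$ contain all $(s,\omega,f)$ that satisfy Assumptions 1–2 and have $\Delta^2\ge\delta$.

**Theorem 2.** *Suppose Assumption 3 holds, $J\ge4D$, and $C_0$ exceeds a constant depending only on $K$ and $D$. There is $c>0$ such that, with $\delta_\ell=c\min(\Psi_\ell,J\rho^2)$,*
$$\text{(a)}\quad\inf_{\hat s}\sup_{\mathcal P(\delta_{\log N})}\mathbb P\big(h(\hat s,s)>0\big)\ge\frac12,\qquad\quad \text{(b)}\quad\inf_{\hat s}\sup_{\mathcal P(\delta_1)}\mathbb E\,h(\hat s,s)\ge c.$$
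*Both bounds remain true if the degrees are revealed and, when $D=1$, if all curves $f_{k,j}$ must be nondecreasing.*

Thus every term of (3) is necessary, including its logarithm. Part (b) shows that tolerating a small fraction of errors can save only logarithmic factors.

**Comparison to the DhLCM.** After rescaling the degree range, the DhLCM with $\|\boldsymbol\Theta_{:,k}\|\asymp\rho\sqrt J$ satisfies Assumption 1 with $D=1$ and $A=0$. The fourth term of (3) then vanishes. Theorem 1 places no condition on the spectrum of $\boldsymbol\Theta$, so nearly parallel rays are allowed. It does not contain the theorem of Lyu et al. (2024), which permits arbitrarily placed degrees of constant order, growing $K$, and data that are sparser by a logarithmic factor.

**Comparison to parametric item response mixtures.** Suppose Assumptions 1–3 hold with $D=1$, $\gamma\lesssim L/N$ and $J\rho^2\le N^3$. Suppose also that the derivatives of $f_{k,j}/\rho$ of each order are uniformly bounded. Examples are mixed Rasch models with bounded parameters and binarized Poisson counts with rates of order $\rho$. Taking $\beta$ large in Theorem 1 shows that, for every fixed $\delta>0$,
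$$\Delta^2\ge C_\delta\,\rho\big(\log N+N^\delta\sqrt{J/N}\big)$$
suffices. The rate for rays is therefore nearly attained without knowing the link function.

**Comparison to mixtures with many components.** When the fourth term dominates, the relevant patches have radius $r_*=(\varepsilon/A^2)^{2/(4\beta+D)}$. There are about $K_*=r_*^{-D}$ of them, and $\Psi\asymp\rho\sqrt{K_*JL/N}$. This has the form of the information-theoretic threshold for $K_*$ unstructured Gaussian clusters. For that problem, Even et al. (2024) give evidence that efficient algorithms need polynomially more separation in high dimensions. Theorems 1 and 2 show that no such gap occurs under our assumptions.

## 4 Estimation of the Latent Geometry

Theorem 1 follows from a guarantee for all latent distances, which needs no separation between classes.

**Theorem 3.** *Under Assumptions 1–3, with probability at least $1-N^{-10}$, all pairs $i\ne i'$ satisfy*
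$$\frac14d^2(i,i')-\frac{C\Psi}{J\rho^2}\le\hat d^{\,2}(i,i')\le4d^2(i,i').$$

The zoom step needs no surface structure. It uses only the volume condition
$$C_3^{-1}Nr^D\le\#\mathcal B(i,r)\le C_3Nr^D\qquad\text{for all }i\text{ and }C_3\gamma\le r\le1. \tag{4}$$

**Proposition 1.** *Let $\mu_1,\dots,\mu_N\in[0,\rho]^J$ be any vectors satisfying (4), with $C_3\ge1$, real $D\in[1,C_0]$ and $\gamma\ge N^{-1/D}$. Suppose that $J\le N^{C_0}$ and $\rho^2NJ\ge L^{3+D/2}$. Choose $B$, then $q$, then $C_1$ sufficiently large in terms of $C_0$, $C_3$ and the preceding choices, and suppose that $T$ exists. With probability at least $1-N^{-11}$,*
$$\mathcal B(i,r_t)\subseteq\mathcal N_t(i)\subseteq\mathcal B(i,6r_t)\qquad\text{for all }i\text{ and }t\le T. \tag{5}$$
*Moreover, $r_T^2\le2^{2+D/2}C_1\{\varepsilon^{4/(4+D)}+L/(J\rho)+\gamma^2\}$.*

Consequently, linking each $i$ to $\mathcal N_T(i)$ recovers any classes that are connected at $d$-distance $r_T$ and separated by more than $6r_T$. The Lipschitz rate thus extends to branching or cyclic within-class structure that satisfies (4).

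## 5 Discussion

We have determined, up to constants, the separation needed to recover latent classes under unknown smooth and evenly sampled degree effects. The cost of heterogeneity comes from how quickly the direction between classes can change. Not observing the degrees costs only a constant factor.

Three questions remain. *First*, Algorithm 1 is designed to attain the threshold. Its constants are large, and we have not studied its numerical performance. *Second*, we do not treat monotone curves without smoothness, or degree distributions with thin tails. *Third*, the item-level tests of Lyu et al. (2024) have no counterpart here yet. Such tests would first require a common degree scale across classes.

# Supplementary Material

Section S.1 states the technical lemmas. Section S.2 proves the results of Section 4, and Section S.3 proves those of Section 3. Section S.4 proves the lemmas.

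## S.1 Technical Lemmas

We use two known inequalities.

*Bernstein's inequality* (Tropp, 2012, Theorem 1.6). Let $\mathbf Z_j$ be independent centered $n_1\times n_2$ matrices with $\|\mathbf Z_j\|\le b$. Let $v$ bound both $\|\sum_j\mathbb E\mathbf Z_j\mathbf Z_j^\top\|$ and $\|\sum_j\mathbb E\mathbf Z_j^\top\mathbf Z_j\|$. Then
$$\mathbb P\Big(\Big\|\sum_j\mathbf Z_j\Big\|\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
For $n_1,n_2\le N$, this gives the bound $C(\sqrt{vL}+bL)$ outside an event whose probability is any prescribed negative power of $N$. We may therefore take union bounds over polynomially many such events.

*Remez's inequality* (Brudnyi and Ganzburg, 1973). Let $V\subset\mathbb R^D$ be a convex body, let $V'\subseteq V$ have positive volume, and let $P$ be a polynomial of degree at most $k$. Then
$$\sup_V|P|\le\{4D\operatorname{vol}(V)/\operatorname{vol}(V')\}^k\sup_{V'}|P|.$$

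**Lemma S.1.** *Let $\mathbf U\in\mathbb R^{m\times q}$ have orthonormal columns. In $O_q(m)$ operations one can compute $O_q(1)$ vectors in $\{\pm1\}^m$ with the following property. For every $a^*\in[-1,1]^m$, twice their convex hull contains a vector $a$ with $\mathbf U^\top a=\mathbf U^\top a^*$.*

**Lemma S.2.** *Suppose Assumptions 1–3 hold.*

*(a) Condition (4) holds with $C_3$ depending only on $C_0$.*

*(b) For $C\gamma\le r\le1$ and any $i,i'$, there are weights $a$ supported on $\mathcal B(i,r)\setminus\{i,i'\}$ such that*
$$\|a\|_\infty\lesssim(Nr^D)^{-1},\qquad \Big\|\mu_i-\sum_la_l\mu_l\Big\|\lesssim A\rho\sqrt J\,r^\beta.$$

The next lemma is the main estimate. It assumes no eigengap.

**Lemma S.3.** *Suppose $J\le N^{C_0}$. In Algorithm 2, let the fold, the window and the anchors be deterministic, and restrict all vectors to the fold. Let $\mathbf M$ have rows $\mu_l$, $l\in S$, and set*
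$$x=\mu_i-\mu_{i'},\qquad \nu=\rho\sqrt{\frac{JL}m}+\rho L+\frac{L^2}m,\qquad \zeta=\max_{l\in S}\|\mu_l-\mu_{l'}\|\,\|\mu_l-\mu_{l''}\|.$$
*With probability at least $1-N^{-20}$,*
$$Q\le2\|x\|^2+C(\nu+\zeta/m)$$
*and, for every $a^*\in\mathbb R^S$ with $\|a^*\|_\infty\le B/m$,*
$$Q\ge\frac12\|x\|^2-3\|x-\mathbf M^\top a^*\|^2-32B^2\frac{\sigma_{q+1}^2(\mathbf M)}m-C(\nu+\zeta/m).$$
*Here $C$ depends only on $B$, $q$ and $C_0$.*

## S.2 Proofs of Results in Section 4

### S.2.1 Preliminary Results

The function $\psi$ is decreasing, $p_tr_t^2\ge r_T^2/2$, and $N\gamma^D\ge1$. The definition of $T$ therefore gives, for all $t\le T$,
$$r_t\ge\sqrt{C_1}\,\gamma,\qquad Nr_t^D\ge\sqrt{C_1},\qquad \frac{\psi(r_t)}{p_t}\le\frac{2r_t^2}{C_1}. \tag{S.1}$$
In particular $T\le\log_2N$. Since $T$ is maximal,
$$r_T^2\le2^{2+D/2}C_1\psi(r_T). \tag{S.2}$$

From $r_t^2\ge\varepsilon r_t^{-D/2}$ and $\rho^2NJ\ge L^{3+D/2}$ we obtain
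$$\varepsilon r_t^{-D/2}\le\varepsilon^{4/(4+D)}\le1/L. \tag{S.3}$$
If $m\asymp Nr_t^D$, the three terms of $\nu/(J\rho^2)$ have orders $\varepsilon r_t^{-D/2}$, $L/(J\rho)$ and $L(\varepsilon r_t^{-D/2})^2$. Hence (S.3) gives
$$\nu\lesssim J\rho^2\psi(r_t). \tag{S.4}$$

Let $d_u^2(i,l)$ be the squared distance between $\mu_i$ and $\mu_l$ over fold $u$, divided by $p_uJ\rho^2$. Then $p_uJd_u^2$ is a sum of independent $[0,1]$-valued variables with mean $p_uJd^2$. By Bernstein's inequality, with probability at least $1-N^{-20}$, all pairs and all folds satisfy
$$\frac12d^2-\frac{CL}{p_uJ}\le d_u^2\le2d^2+\frac{CL}{p_uJ}. \tag{S.5}$$
Note that $L/J\le\psi(r)$ for every $r$.

We condition on a split that satisfies (S.5). In any call that uses fold $u$, the window and anchors depend only on earlier folds. Lemma S.3 thus applies conditionally to each of the $O(N^2\log N)$ calls. We work on the event that all these conclusions hold. Together with (S.5), it has probability at least $1-N^{-11}$.

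### S.2.2 Proof of Proposition 1

The bound on $r_T$ follows from (S.2) and (S.3). We prove (5) by induction on $t$. It holds at $t=0$ because $d\le1$. In this proof, constants may depend on $C_3$ but never on $C_1$.

Assume (5) at some $t<T$. Write $r=r_t$ and take $i'\in\mathcal N_t(i)\setminus\{i\}$. By (4) and (S.1), for large $C_1$ the anchors exist and $m\asymp Nr^D$. Here we use that the upper bound in (4) is trivial for radii above one. We now bound the error terms of Lemma S.3, each divided by $p_tJ\rho^2$.

*Approximation error.* Let $a^*$ be the uniform probability vector on $\mathcal B(i,r/20)\setminus\{i,i'\}$ minus the uniform probability vector on $\mathcal B(i',r/20)\setminus\{i,i'\}$. Both sets lie in $S$ and have size of order $m$. Hence $\|a^*\|_\infty\le B/m$ once $B$ is large. By the triangle inequality, (S.5) and (S.1),
$$\frac{3\|x-\mathbf M^\top a^*\|^2}{p_tJ\rho^2}\le12\Big\{2\Big(\frac r{20}\Big)^2+\frac{Cr^2}{C_1}\Big\}\le\frac{r^2}{16}+\frac{Cr^2}{C_1}.$$

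*Rank error.* Put $\delta=1/(32B)$. Take a maximal subset of $S$ whose mutual $d$-distances exceed $\delta r$. The balls of radius $\delta r/2$ about its points are disjoint and lie in $\mathcal B(i,13r)$. For large $C_1$, condition (4) applies to them and shows that the subset has at most $C\delta^{-D}$ points. Choose $q$ at least this large.

Replacing each row of $\mathbf M$ by that of a representative within distance $\delta r$ gives a matrix of rank at most $q$. Bounding the error in Frobenius norm and using (S.5),
$$\frac{32B^2\sigma_{q+1}^2(\mathbf M)}{m\,p_tJ\rho^2}\le32B^2\Big(2\delta^2r^2+\frac{Cr^2}{C_1}\Big)\le\frac{r^2}{16}+\frac{CB^2r^2}{C_1}.$$

*Noise and diagonal errors.* By (S.4) and (S.1), $\nu/(p_tJ\rho^2)\lesssim r^2/C_1$. Each anchor is within distance $6r$ of its subject. Thus $\zeta/(m\,p_tJ\rho^2)\lesssim r^2/m\lesssim r^2/\sqrt{C_1}$.

With $B$ and $q$ fixed, choose $C_1$ large. Lemma S.3 and (S.5) give
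$$\frac14d^2(i,i')-\frac{r^2}4\le Q_{t,t}(i,i')\le4d^2(i,i')+\frac{r^2}4.$$
Every $i'\ne i$ with $d(i,i')\le r/2$ belongs to $\mathcal N_t(i)$ and is therefore retained. Every retained $i'$ satisfies $d(i,i')\le3r=6r_{t+1}$. This proves (5) at $t+1$. $\square$

### S.2.3 Proof of Theorem 3

If $T$ does not exist, then $\Psi/(J\rho^2)\ge\psi(1)>1/C_1$, and $\hat d\equiv0$ satisfies the claim. Otherwise, Lemma S.2(a) and Proposition 1 give (5).

Fix a pair $i\ne i'$ and a scale $t\le T$, and consider $Q_{t,T}(i,i')$. Again $m\asymp Nr_t^D$. Let $a^*$ be the difference of the weights given by Lemma S.2(b) for $i$ and for $i'$. For $B$ large,
$$\|a^*\|_\infty\le B/m,\qquad \|x-\mathbf M^\top a^*\|^2\lesssim J\rho^2A^2r_t^{2\beta}.$$

The window splits into at most $2K$ groups, each within one class and of degree diameter at most $12C_0r_t$. On each group, replace $f_k$ by its approximating polynomial at one member. The resulting matrix has rank at most $2K\binom{D+\lfloor C_0\rfloor}{D}$. For $q$ at least this large,
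$$\sigma_{q+1}^2(\mathbf M)/m\lesssim J\rho^2A^2r_t^{2\beta}.$$
These requirements on $B$ and $q$ do not involve $C_1$. We impose them before choosing $C_1$ in Proposition 1.

The anchors now come from $\mathcal N_T$. By (S.2) and the bound $m\gtrsim Nr_t^D\ge(r_t/r_T)^D$,
$$\frac{\zeta}{mJ\rho^2}\le\frac{36r_T^2}m\lesssim\frac{(r_t/r_T)^{D/2}\psi(r_t)}m\lesssim\psi(r_t).$$

Since $p_T=1/2$, Lemma S.3 together with (S.4) and (S.5) yields, for $C_2$ large,
$$\frac14d^2-CA^2r_t^{2\beta}-C_2\psi(r_t)\le Q_{t,T}\le4d^2+C_2\psi(r_t).$$
It follows that
$$\frac14d^2-C\min_{t\le T}\{A^2r_t^{2\beta}+\psi(r_t)\}\le\hat d^{\,2}\le4d^2.$$

It remains to bound the minimum. Let $r_*=\min\{1,(\varepsilon/A^2)^{2/(4\beta+D)}\}$, with $r_*=1$ if $A=0$. Then
$$A^2r_*^{2\beta}\le\psi(r_*)\le\Psi/(J\rho^2).$$
If $r_*\ge r_T$, choose $t\le T$ with $r_*\le r_t<2r_*$. If $r_*<r_T$, choose $t=T$. In that case $\beta\ge1$ and (S.2) give $A^2r_T^{2\beta}\lesssim r_T^2\lesssim\psi(r_T)\le\psi(r_*)$. In both cases the minimum is at most $C\Psi/(J\rho^2)$. $\square$

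## S.3 Proofs of Results in Section 3

### S.3.1 Proof of Theorem 1

Work on the event of Theorem 3. Consecutive members of a chain in Assumption 2 satisfy $d\le C_0^2\gamma$. Hence $\hat d\le2C_0^2\gamma$, and they are linked.

For subjects in different classes,
$$\hat d^{\,2}\ge(C_{\sf exact}/4-C)\,\Psi/(J\rho^2)>4C_0^4\gamma^2$$
once $C_{\sf exact}$ is large, so they are not linked. The connected components are therefore exactly the classes. $\square$

### S.3.2 Proof of Theorem 2

Fix $\ell\in\{1,L\}$ and put $\varepsilon_\ell=\sqrt{\ell/(\rho^2NJ)}$. It suffices to treat the largest term of $\Psi_\ell$.

**Items.** Form $J'=D\lfloor J/(4D)\rfloor\asymp J$ groups of four items, and give the leftover items probability zero. Associate each coordinate of $\omega$ with $J'/D$ groups. On a group associated with coordinate $a$, let all four entries of $f_0(\omega)$ equal $\rho(1+\omega^{(a)})/4$. Then
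$$\|f_0(\omega)-f_0(\omega')\|\asymp\rho\sqrt J\,|\omega-\omega'|,$$
with constants depending only on $D$.

For $\xi\in\{\pm1\}^{J'}$, define three vectors by their entries on group $b$:
$$v:(1,1,-1,-1),\qquad v':(0,0,1,-1),\qquad v_\xi:\ \xi_b\,(1,-1,0,0).$$
They are orthogonal to one another and to the range of $f_0$. For $k\ge3$, set $f_k=f_0+k\rho v'/(8K)$. In all constructions below, these classes are at distance at least $c\rho\sqrt J$ from every other class.

**Degrees.** Call the points of $\{1/g,\dots,1\}^D$ *sites*. Distribute the subjects as evenly as possible among the pairs (site, class). Suppose that $Kg^D\le N$ and that $g\gamma$ is bounded below by a constant depending on $K$ and $D$. Counting sites in cubes then verifies Assumption 2, with a constant depending only on $K$ and $D$.

**Case 1: the third term is largest.** Take $g=\max(4,\lfloor K^{-1/D}/\gamma\rfloor)$ and $f_1=f_2=f_0$. Pool classes 1 and 2, and divide them again according to whether the first degree coordinate is at most $a/g$. Do this once with $a=\lfloor g/4\rfloor$ and once with $a=\lfloor g/2\rfloor$.

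Each resulting class occupies a box whose sides contain at least $g/7$ sites, so Assumption 2 holds. Both configurations have $\Delta^2\gtrsim J\rho^2\gamma^2$. They give the same law to $\mathbf R$, while their labels are at $h$-distance at least a positive constant. Both claims follow.

In the remaining cases, take $g=\lfloor(N/K)^{1/D}\rfloor$, $f_1=f_0+u$ and $f_2=f_0-u$, with $u$ defined below. Let $c_1>0$ be a small constant.

**Case 2: the first or second term is largest.** Set
$$u=\eta v_\xi,\qquad \eta^2=c_1^2\rho^2\min\{1,\max(\ell/(J\rho),\varepsilon_\ell)\}.$$
Regard the whole cube as a single *cell*, and call every site *central*.

**Case 3: the fourth term is strictly largest.** Comparison with the second term shows that $r_*=(\varepsilon_\ell/A^2)^{2/(4\beta+D)}<1$. The fourth term equals
$$J\rho^2A^2r_*^{2\beta}=J\rho^2\varepsilon_\ell r_*^{-D/2}.$$
Comparison with the third term gives $r_*\ge\gamma/C_0\gtrsim1/g$. We may thus choose an integer $H\asymp1/r_*$ with $1\le H\le g/4$.

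Partition the cube into cells $w$ of side $1/H$. Fix a smooth $[0,1]$-valued function that is supported inside $(0,1)^D$ and equals one on $[1/4,3/4]^D$. Let $\phi_w$ be its rescaling to cell $w$. Given a sign vector $\xi^w$ for each cell, set
$$u(\omega)=\eta\Big\{\Big(1-\sum_w\phi_w(\omega)\Big)v+\sum_w\phi_w(\omega)v_{\xi^w}\Big\},\qquad \eta=c_1\rho Ar_*^\beta.$$
Call a site central if some $\phi_w$ equals one there. There are at least $(g/4)^D\asymp N$ central sites, and each cell contains $O(Nr_*^D)$ subjects.

**Membership in the parameter space.** In Case 2 the maps $f_k$ are affine. In Case 3, each coordinate of $u$ has Lipschitz constant $O(\eta H)=O(c_1\rho)$ and $\beta$-Hölder seminorm $O(\eta H^\beta)=O(c_1\rho A)$. For small $c_1$, in both cases, $\eta\le\rho/8$, all probabilities lie in $[0,\rho]$, and
$$\|u(\omega)-u(\omega')\|\le\|f_0(\omega)-f_0(\omega')\|.$$
Orthogonality and Taylor's theorem now give Assumption 1. When $D=1$, all curves are nondecreasing. Moreover,
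$$\begin{aligned}\|f_1(\omega)-f_2(\omega')\|^2&=\|f_0(\omega)-f_0(\omega')\|^2+\|u(\omega)+u(\omega')\|^2\\&\ge\|u(\omega)-u(\omega')\|^2+\|u(\omega)+u(\omega')\|^2\ \ge\ 2\|u(\omega)\|^2\ \gtrsim\ J\eta^2.\end{aligned}$$
Hence $\Delta^2\gtrsim c_1^2\min(\Psi_\ell,J\rho^2)$ for every choice of signs.

**Divergence between neighboring labelings.** Select $n_0\asymp N$ central sites, with $n_0$ at most a quarter of the smallest class size. At each selected site, pair one subject of class 1 with one of class 2. For $z\in\{0,1\}^{n_0}$, exchange the labels within the pairs indicated by $z$. This preserves Assumption 2 and all degrees. Let $P_z$ be the law of $\mathbf R$, averaged over independent uniform signs.

Put $\tau=\eta^2/\rho$, and let $n$ be the largest number of subjects in a cell. We claim that, whenever $z$ and $z'$ differ in one coordinate,
$$\operatorname{KL}(P_z\|P_{z'})\lesssim J\tau\min(1,n\tau). \tag{S.6}$$

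The data blocks indexed by (cell, item group) are independent. Only the $J'$ blocks in the cell of the exchanged pair change their law. Fix one of them, and let $\xi_0$ be its sign. Let $X$ denote its entries outside the pair, and put $\bar\xi=\mathbb E(\xi_0\mid X)$. The law of $X$ is the same under $z$ and $z'$.

At a central site, exchanging the pair has the same effect on its responses as reversing $\xi_0$. Given $X$, these responses therefore have the laws
$$\frac{1+\bar\xi}2P_++\frac{1-\bar\xi}2P_-\qquad\text{and}\qquad\frac{1-\bar\xi}2P_++\frac{1+\bar\xi}2P_-$$
under $z$ and $z'$, respectively. Here $P_\pm$ are products of eight Bernoulli laws with means in $[\rho/8,5\rho/8]$, and corresponding means differ by at most $2\eta$.

The ratio $dP_+/dP_-$ is thus bounded above and below, and $\chi^2(P_+\|P_-)\lesssim\tau$. The two mixtures differ by $\bar\xi(P_+-P_-)$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is $O(\bar\xi^2\tau)$. By Pinsker's inequality,
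$$\mathbb E\bar\xi^2\le\min\{1,2I(\xi_0;X)\}\lesssim\min(1,n\tau).$$
The chain rule and summation over the blocks prove (S.6).

In Case 2, either $J\tau\le c_1^2\ell$ or $JN\tau^2\le c_1^4\ell$. In Case 3,
$$Jn\tau^2\lesssim JNr_*^D\cdot c_1^4\rho^2\varepsilon_\ell^2r_*^{-D}=c_1^4\ell.$$
The divergence in (S.6) is therefore at most $Cc_1^2\ell$.

**Conclusion.** Because $n_0$ is at most a quarter of every class size, the $h$-distance between the labelings $z$ and $z'$ equals $2\|z-z'\|_1/N$.

For (a), take $\ell=L$. Apply Fano's inequality to the $n_0$ unit vectors $z$, with reference law $P_0$. The error probability is at least
$$1-(Cc_1^2L+\log2)/\log n_0\ge1/2$$
for small $c_1$.

For (b), take $\ell=1$ and choose $c_1$ so that neighboring laws are within total variation distance $1/2$. Replacing $\hat s$ by the nearest labeling in the family at most doubles its error. Assouad's lemma gives $\max_z\mathbb E\|\hat z-z\|_1\ge n_0/4$. The worst-case value of $\mathbb E\,h(\hat s,s)$ is thus at least $n_0/(4N)\gtrsim1$.

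In each construction the degrees are the same under all hypotheses, so revealing them changes nothing. $\square$

## S.4 Auxiliary Proofs of Lemmas

### S.4.1 Proof of Lemma S.1

Let $Z=\mathbf U^\top[-1,1]^m$, a symmetric convex set. A linear form $\langle e,\cdot\rangle$ is maximized over $Z$ at $\mathbf U^\top\operatorname{sign}(\mathbf Ue)$, with $\operatorname{sign}(0)=1$. The maximum is $\|\mathbf Ue\|_1$, which is positive for $e\ne0$.

For $k=1,\dots,q$, choose $e_k\ne0$ orthogonal to $z_1,\dots,z_{k-1}$, and let $z_k$ be the corresponding maximizer. The $z_k$ form a basis. If $\sum_kc_kz_k\in Z$, taking the inner product with $e_k$ gives $|c_k|\le1+\sum_{l>k}|c_l|$. Hence $\|c\|_1\le2^q$.

In the coordinates $c$, the set $Z$ therefore lies between the centered Euclidean balls of radii $q^{-1/2}$ and $2^q$. Take a net of the unit sphere with mesh $2^{-q-2}q^{-1/2}$, and compute a maximizing sign vector for each direction in the net. Let $Z'$ be the convex hull of their images under $\mathbf U^\top$. In every unit direction, the support function of $Z'$ is within $q^{-1/2}/2$ of that of $Z$, and so is at least half of it. Thus $Z\subseteq2Z'$. $\square$

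### S.4.2 Proof of Lemma S.2

(a) The ball $\mathcal B(i,r)$ contains all members of class $s_i$ whose degrees are within $r/C_0$ of $\omega_i$. Its intersection with any class has degree diameter at most $2C_0r$. Both bounds follow from Assumption 2.

(b) Let $V\subset\mathbb R^D$ be the cube of radius $r/C_0$ centered at $\omega_i$. Let $I$ consist of the members of class $s_i$, other than $i$ and $i'$, with degrees in $V$. Then $n=\#I\asymp Nr^D$. Put $k=\lfloor C_0\rfloor$. We first show that every real polynomial $P$ of degree at most $k$ satisfies
$$\frac1n\sum_{l\in I}P(\omega_l)^2\ge c\sup_VP^2. \tag{S.7}$$

Normalize $\sup_V|P|=1$, and divide $V$ into $g^D$ equal subcubes, where $g$ is a large constant. For $r\ge C\gamma$ their sides are at least $\gamma$, so each contains $O(Nr^Dg^{-D})$ members of $I$. By equivalence of norms on polynomials, $P$ varies by at most $C/g$ on each subcube.

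Any subcube containing a point with $|P|\le1/g$ thus lies in $\{|P|\le C/g\}$. By Remez's inequality, such subcubes form a fraction $O(g^{-1/k})$ of all subcubes. They contain $O(g^{-1/k}Nr^D)$ members of $I$, which is at most $n/2$ for large $g$. This proves (S.7) with $c=1/(2g^2)$.

Let $P_*$ represent evaluation at $\omega_i$ in the empirical inner product, so that
$$\frac1n\sum_{l\in I}P_*(\omega_l)P(\omega_l)=P(\omega_i)$$
for all such $P$. Taking $P=P_*$ and using (S.7) gives $\sup_V|P_*|\le1/c$.

The weights $a_l=P_*(\omega_l)/n$ therefore satisfy $\|a\|_\infty\lesssim1/n$ and $\|a\|_1\lesssim1$. They reproduce each coordinate of $P_{s_i,\omega_i}$ at $\omega_i$. The remainder bound in Assumption 1 completes the proof. $\square$

### S.4.3 Proof of Lemma S.3

Constants in this proof may depend on $B$, $q$ and $C_0$. Write $E_l=R_l-\mu_l$, and let $\mathbf E$ have rows $E_l$, $l\in S$, and columns $E^j$. Put $\boldsymbol\Gamma=\mathbf M\mathbf M^\top$. Bernstein's inequality gives
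$$\max_j\|E^j\|_1\lesssim m\rho+L,\qquad \max_{l\in S}\|E_l\|_1\lesssim J\rho+L. \tag{S.8}$$
The same bounds hold for the squared Euclidean norms, since all entries are bounded by one.

In the two matrix sums below, we set the $j$-th summand to zero when column $j$ violates (S.8), and then center it. This does not increase the variance bounds. It shifts the sum by at most one in norm, because the violation probability can be made any negative power of $N$.

**Step 1: the quadratic term.** We show that, for all $b\in\mathbb R^S$,
$$|b^\top(\hat{\mathbf G}-\boldsymbol\Gamma)b|\le\tfrac18b^\top\boldsymbol\Gamma b+C(m\nu+\zeta)\|b\|^2. \tag{S.9}$$
Decompose
$$\hat{\mathbf G}-\boldsymbol\Gamma=\mathbf D+\mathcal H(\mathbf E\mathbf E^\top)+\mathbf M\mathbf E^\top+\mathbf E\mathbf M^\top,$$
where $\mathbf D$ is diagonal with entries $\hat G_{l,l}-\|\mu_l\|^2-2\langle\mu_l,E_l\rangle$.

The mean of such an entry is $-\langle\mu_l-\mu_{l'},\mu_l-\mu_{l''}\rangle$. Each off-diagonal entry of $G$ is a sum of independent Bernoulli variables with total mean at most $J\rho^2$. The sum $\langle\mu_l,E_l\rangle$ has bounded terms and variance at most $J\rho^3$. Therefore
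$$\|\mathbf D\|\le\zeta+C(\rho\sqrt{JL}+L)\le\zeta+Cm\nu.$$

The matrices $\mathcal H(E^jE^{j\top})$ are independent and centered, with norms at most $\|E^j\|^2$. Their second moments are diagonal and bounded by $m\rho^2\mathbf I$. Bernstein's inequality gives
$$\|\mathcal H(\mathbf E\mathbf E^\top)\|\lesssim\rho\sqrt{mJL}+(m\rho+L)L=m\nu. \tag{S.10}$$

For the cross term, let $\mathbf W=(\boldsymbol\Gamma+m\nu\mathbf I)^{-1/2}\mathbf M$, with columns $W^j$. Then
$$\|\mathbf W\|\le1,\qquad \sum_j\|W^j\|^2\le m,\qquad \|W^j\|^2\le\rho^2/\nu\le1/L.$$
The sum $\mathbf W\mathbf E^\top=\sum_jW^jE^{j\top}$ thus has variance parameter at most $m\rho$. Its truncated summands have squared norms $O((m\rho+L)/L)$. Hence $\|\mathbf W\mathbf E^\top\|^2\lesssim(m\rho+L)L\le m\nu$, and
$$2|b^\top\mathbf M\mathbf E^\top b|\le C\big(b^\top\boldsymbol\Gamma b+m\nu\|b\|^2\big)^{1/2}\sqrt{m\nu}\,\|b\|\le\tfrac18b^\top\boldsymbol\Gamma b+Cm\nu\|b\|^2.$$
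This proves (S.9).

**Step 2: the linear term.** Let $e=E_i-E_{i'}$. For $a\in\mathcal A$, write $y=\mathbf M^\top a$. Then
$$\sum_{l\in S}a_l(G_{l,i}-G_{l,i'})=\langle y,x\rangle+\langle\mathbf E^\top a,x\rangle+\langle\mathbf E^\top a,e\rangle+\langle y,e\rangle.$$
Every $a\in\mathcal A$ satisfies $\|a\|_\infty\le2B/m$. Since $\|x\|_\infty\le\rho$,
$$|\langle\mathbf E^\top a,x\rangle|\le2B\max_{l\in S}|\langle E_l,x\rangle|\lesssim\sqrt{\rho L}\,\|x\|+\rho L.$$

For the other two error terms, condition on all rows except $i$ and $i'$. This fixes $\mathbf E$ and $\mathcal A$. The entries of $e$ remain independent and centered, with absolute values at most 2 and variances at most $2\rho$. By (S.8) and (S.10),
$$\|\mathbf E^\top a\|^2\lesssim\nu+J\rho/m,\qquad \|\mathbf E^\top a\|_\infty\lesssim\rho+L/m.$$
Applying Bernstein's inequality at the vertices of $\mathcal A$ gives
$$\sup_{a\in\mathcal A}|\langle\mathbf E^\top a,e\rangle|\lesssim\sqrt{\rho L(\nu+J\rho/m)}+\rho L+L^2/m\lesssim\nu.$$

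Finally, $\|y\|_\infty\le2B\rho$. For each fixed $a$, Bernstein's inequality therefore gives
$$|\langle y,e\rangle|\lesssim\sqrt{\rho L}\,\|y\|+\rho L.$$
Apply this on a net of $\ell_1$ mesh $1/J$ in the simplex of convex coefficients defining $\mathcal A$. The net has polynomial size. Passing to the nearest net point changes each coordinate of $y$ by at most $2B\rho/J$, so it changes both $\langle y,e\rangle$ and $\|y\|$ by $O(\rho)$. The bound thus holds uniformly over $\mathcal A$.

Let $F(a)$ be the objective in (2). Combining these estimates with (S.9), and using $\rho L\le\nu$,
$$\big|F(a)-\|x\|^2+\|x-y\|^2\big|\le\tfrac16(\|x\|^2+\|y\|^2)+C(\nu+\zeta/m).$$
Since $\|y\|^2\le2\|x\|^2+2\|x-y\|^2$, every $a\in\mathcal A$ satisfies
$$\tfrac12\|x\|^2-\tfrac43\|x-y\|^2-C(\nu+\zeta/m)\le F(a)\le\tfrac32\|x\|^2+C(\nu+\zeta/m). \tag{S.11}$$
This proves the upper bound on $Q$.

**Step 3: a good feasible weight.** Given $a^*$, Lemma S.1 provides $a\in\mathcal A$ such that $b=a-a^*$ satisfies $\mathbf U^\top b=0$. Also $\|b\|^2\le9B^2/m$.

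If $m\le q$, then $b=0$. Otherwise $b^\top\hat{\mathbf G}b\le\lambda_{q+1}(\hat{\mathbf G})\|b\|^2$, where $\lambda_{q+1}$ is the $(q+1)$-th largest eigenvalue. By (S.9) and the min–max principle,
$$\lambda_{q+1}(\hat{\mathbf G})\le\tfrac98\sigma_{q+1}^2(\mathbf M)+C(m\nu+\zeta).$$
Using (S.9) once more, in either case,
$$\|\mathbf M^\top b\|^2\le12B^2\sigma_{q+1}^2(\mathbf M)/m+C(\nu+\zeta/m).$$
Substituting $\|x-y\|^2\le2\|x-\mathbf M^\top a^*\|^2+2\|\mathbf M^\top b\|^2$ into (S.11) gives the lower bound on $Q$. $\square$
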